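\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{construction}{Construction}

\newcommand{\CCMW}{\textsc{CC-Multi-Winner}}
\newcommand{\MMW}{\textsc{Monroe-Multi-Winner}}
\newcommand{\Clique}{\textsc{Clique}}
\newcommand{\rk}{\mathsf{rk}}

\title{One Short W[1]-Hardness Proof for the Chamberlin-Courant Rule and the Monroe Rule, Parameterized by Misrepresentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen and Roy [arXiv~'22] proved that multi-winner determination under the Chamberlin-Courant (CC) rule and under the Monroe rule, with Borda misrepresentation, is W[1]-hard when the parameter is the bound~$\beta$ on the sum of misrepresentations.
We give a simpler proof of both results.
A single reduction from \Clique{}, with a single family of voters, serves both rules, and its correctness comes down to two counting inequalities.
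\end{abstract}

\section{Introduction}

A \emph{preference profile} consists of a set~$C$ of $m$ alternatives, a set~$V$ of $n$ voters, and a linear order~$\succ_v$ on~$C$ for every voter~$v$.
The \emph{rank} (or Borda misrepresentation) of~$c$ for~$v$ is $\rk_v(c)=|\{c'\in C\mid c'\succ_v c\}|$, so a first choice has rank zero.
An \emph{assignment} is a map~$\omega\colon V\to C$.
Its \emph{winners} are the alternatives in~$\omega(V)$, and its \emph{sum of misrepresentations} is
\[
  \rho(\omega)=\sum_{v\in V}\rk_v(\omega(v)).
\]
Given a profile and integers $k\ge 1$ and $\beta\ge 0$, the problem \CCMW{}~\cite{CC83} asks whether some assignment~$\omega$ has exactly $k$ winners and satisfies $\rho(\omega)\le\beta$.
The problem \MMW{}~\cite{Monroe95} requires in addition that $\omega$ be \emph{proportional}, that is, $\lfloor n/k\rfloor\le|\omega^{-1}(c)|\le\lceil n/k\rceil$ for every winner~$c$.

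Betzler, Slinko, and Uhlmann~\cite{BSU13} solved both problems in polynomial time for every constant~$\beta$, and asked whether they are fixed-parameter tractable in~$\beta$.
Chen and Roy~\cite{CR22} showed that they are not, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}[Chen and Roy]\label{thm:CC}
  \CCMW{}, parameterized by~$\beta$, is W[1]-hard.
\end{theorem}

\begin{theorem}[Chen and Roy]\label{thm:M}
  \MMW{}, parameterized by~$\beta$, is W[1]-hard.
\end{theorem}

We reprove the two theorems with one construction.
The only outside fact that we use is the W[1]-hardness of \Clique{}.

\section{Related Works}

Procaccia et al.~\cite{PRZ08} proved both rules NP-hard for approval misrepresentation, and Lu and Boutilier~\cite{LB11} did so for the CC rule with Borda misrepresentation.
Betzler et al.~\cite{BSU13} showed that the two problems above are W[2]-hard for~$k$, and fixed-parameter tractable for each of $n$, $m$, and~$k+\beta$.

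The only earlier proof of Theorems~\ref{thm:CC} and~\ref{thm:M} that we know is that of Chen and Roy~\cite{CR22}, who reduce from \Clique{} with clique size~$h$.
For the CC rule, they combine a vertex gadget with an edge gadget, and use an exchange argument to show that an optimal assignment within the bound gives each voter one of her top two choices.
For the Monroe rule, they add four more families of voters, and further alternatives, until all winners represent equally many voters.
Their bounds~$\beta$ are $\Theta(h^3)$ and $\Theta(h^4)$, respectively.

From their construction we keep the voters who rank an edge first, one of its endpoints second, and blocker alternatives next.
We do without the vertex gadget, the exchange argument, and the additional families of voters, and we have $\beta=\Theta(h^3)$ for both rules.
The new step is to split every vertex into $(h-2)/2$ copies.
The numbers of voters per winner then differ by at most one, which the rounding in the Monroe rule permits.
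(Thus, unlike in their Monroe instances, $k$ need not divide~$n$.)

Detecting a clique by comparing a set of edges with the set of its endpoints is a standard technique.
Our count is modeled on the hardness proof for \textsc{Hall Set} by Gaspers et al.~\cite[Lemma~2]{GKOSS12}.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$.
Graphs are simple, and an edge is a set of two vertices.
The following problem is W[1]-hard for the parameter~$h$~\cite{DF13}.

\begin{center}
\begin{minipage}{0.9\linewidth}
  \Clique\\
  \textbf{Input:} A graph~$G=(U,E)$ and an integer~$h\ge 0$.\\
  \textbf{Question:} Are there $h$ pairwise adjacent vertices in~$G$?
\end{minipage}
\end{center}

The answer does not change if we add a vertex adjacent to all others and increase~$h$ by one.
After at most four such steps, we have $h=2r+2$ for an integer~$r\ge1$, and hence
\begin{equation}\label{eq:identity}
  \binom{h}{2}=rh+\frac h2.
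\end{equation}
We may also assume that $|E|\ge\binom h2$, as otherwise the answer is trivially no.

The idea of the reduction is as follows.
The first choices of the voters are the edges of~$G$, but there are $h/2$ fewer seats than edges.
Dropping a set of edges frees one seat per edge, and takes up $r$ seats per vertex covered by these edges.
This saves seats only if the dropped edges form a graph of average degree greater than $2r=h-2$.
The bound~$\beta$ lets us drop at most $\binom h2$ edges, and the only graph that is so dense with so few edges is the complete graph on $h$ vertices.

\begin{construction}\label{constr}
  Given $(G,h)$ as above, set
  \[
    k=|E|-\frac h2 \qquad\text{and}\qquad \beta=2r\binom h2.
  \]
  There is one voter~$v(e,u,i)$ for each edge~$e\in E$, each endpoint~$u\in e$, and each~$i\in[r]$.
  The alternatives are the edges~$e\in E$, $r$ \emph{copies} $u^1,\dots,u^r$ of each vertex~$u\in U$, and, for each voter~$v$, a set~$B_v$ of $\beta$ new alternatives, called her \emph{blockers}.
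  Voter $v=v(e,u,i)$ has the preference order
  \[
    e\;\succ\; u^i\;\succ\;\langle B_v\rangle\;\succ\;\cdots,
  \]
  where $\langle B_v\rangle$ lists her blockers and ``$\cdots$'' lists all other alternatives, each in any order.
\end{construction}

Since $h\le|E|$, the construction takes polynomial time, and $\beta$ depends only on~$h$.
So, for each rule, it suffices to show that we obtain a yes-instance if and only if $G$ has a clique of size~$h$.

\section{Proof for Theorem~\ref{thm:CC}}\label{sec:CC}

For the forward direction, let $K$ be a clique of size~$h$.
Define
\[
  \omega_K(v(e,u,i))=
  \begin{cases}
    u^i & \text{if } e\subseteq K,\\
    e   & \text{otherwise.}
  \end{cases}
\]
The winners are the $|E|-\binom h2$ edges not contained in~$K$ and the $rh$ copies of the vertices in~$K$.
By~\eqref{eq:identity}, there are exactly $k$ of them.
The $2r\binom h2$ voters of the edges inside~$K$ get rank one and all other voters get rank zero, so $\rho(\omega_K)=\beta$.

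For the backward direction, let $\omega$ be any assignment with $k$ winners and $\rho(\omega)\le\beta$.
Let $F=E\setminus\omega(V)$ be the set of dropped edges, let $S$ be the set of their endpoints, and let $s=|S|$.

First we count misrepresentation.
Each edge in~$F$ is the first choice of $2r$ voters, and each of these voters contributes at least one to~$\rho(\omega)$.
Thus $2r|F|\le\beta$, that is,
\begin{equation}\label{eq:upper}
  |F|\le\binom h2=rh+\frac h2.
\end{equation}

Next we count winners.
For each pair $(u,i)\in S\times[r]$, pick an edge~$e\in F$ containing~$u$, and consider the voter~$v=v(e,u,i)$.
She is not assigned to~$e$, and every alternative after her blockers has rank greater than~$\beta$.
Hence $\{u^i\}\cup B_v$ contains a winner.
These $rs$ sets are pairwise disjoint and contain no edge.
Thus $k\ge|E|-|F|+rs$, that is,
\begin{equation}\label{eq:lower}
  |F|\ge rs+\frac h2.
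\end{equation}

As $r\ge1$, inequalities \eqref{eq:upper} and~\eqref{eq:lower} give $s\le h$.
On the other hand, all edges of~$F$ lie inside~$S$, so \eqref{eq:lower} gives $rs<|F|\le s(s-1)/2$.
This forces $s>0$ and then $s>2r+1=h-1$.
Therefore $s=h$, and \eqref{eq:lower} now reads $|F|\ge\binom h2$.
So $S$ is a clique of size~$h$.
\qed

\section{Proof for Theorem~\ref{thm:M}}

We use Construction~\ref{constr} unchanged.
The backward direction in Section~\ref{sec:CC} holds for all assignments, and so in particular for proportional ones.

For the forward direction, it remains to check that $\omega_K$ is proportional.
A winning edge represents its own $2r=h-2$ voters.
A winning copy~$u^i$ represents $h-1$ voters, one for each edge inside~$K$ that contains~$u$.
So the numbers of voters represented by the $k$ winners are integers that differ by at most one.
Each of them is therefore the floor or the ceiling of their mean~$n/k$.
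\qed

\end{document}
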